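# The Price of Merging: Tight Memory Bounds for Bucket-wise Mergeable Filters in Time-based Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Sliding sketch of Gou et al. expires its buckets at staggered times, called time zones. On time-based windows, two of its Bloom filters can be merged one bit at a time. We determine how far it can be improved by any membership filter whose $w$-bit buckets can be merged exactly, one bucket at a time.

Suppose that at most $n$ distinct items arrive in any two windows, with arbitrary repetitions. Suppose also that the error must be at most $2^{-L}$, except on items that expired less than a $2^{-\lambda}$ fraction of a window ago. For a large universe, $4\le L\le n/4$ and $w\le n$, the optimal memory in bits is

$$\Theta\big(nL\,w\,2^{\lambda-w}\big)\ \text{ for } w\le\lambda,\qquad \Theta\big(n(L+\lambda+L\lambda^2/w)\big)\ \text{ for } w\ge\lambda .$$

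For 1-bit buckets we also find the leading constant: with its parameters fixed and $n\to\infty$, the Sliding Bloom filter is optimal to within $1+o(1)$ at a slack of one expiry period. A variant with one time zone per segment is optimal in this sense at finer slacks too. For wide buckets we give a new filter that attains the bound. The lower bounds allow two-sided error and arbitrary aging and query procedures.

## KEYWORDS

data stream, sliding window, Bloom filter, mergeable sketch, lower bound

## 1 INTRODUCTION

### 1.1 Background and Motivations

A sliding filter reports whether an item arrived during the most recent window of time. It is allowed a small error probability, and also a *slack* $\tau$: it may go on reporting an item for a $\tau$ fraction of a window after the item expires.

The Sliding sketch [1] builds such a filter from a Bloom filter [2]. Each item is mapped to $k$ positions. Each position has $d$ fields, which record its last $d$ periods, called *Days*. Different positions start their Days at different times. As a result, the false positive probability falls exponentially with the time since expiry, to about $2^{-i}$ at slack $i/((d-1)k)$.

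One motivation given in [1] is distributed monitoring, where hosts exchange summaries of their local streams. The design suits this task. If hosts share a clock and hash functions, the bitwise OR of their filters is the filter of the combined stream. However, at a fixed error its memory grows like $1/\tau$, while a table of fingerprints and timestamps needs memory growing only like $\log(1/\tau)$. We ask whether this gap comes from the particular schedule of time zones or is forced by merging.

### 1.2 Prior Art and Their Limitations

Write $L=\log(1/\varepsilon)$ for error $\varepsilon$, and $\lambda=\log(1/\tau)$. Logarithms are to base 2. Known filters for $n$ items fall into three kinds:

- Filters made of rotating bit arrays [1, 4, 7] use on the order of $nL/\tau$ bits to reach error $\varepsilon$ at slack $\tau$, if every item may recur in every period.
- Filters with a timestamp or countdown in each bucket [5, 6] use $O(nL\lambda)$ bits.
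- Dictionary-based filters [3] use $O(n(L+\lambda))$ bits, but do not merge bucket by bucket.

The lower bound of Naor and Yogev [3] matches the third kind. It therefore cannot tell us whether the first two kinds can be improved while keeping their simple merge. We know of no earlier lower bound for sliding filters that depends on the bucket width.

### 1.3 Our Proposed Solution

We keep one property of the Sliding Bloom filter, that it merges bucket by bucket, and allow everything else to change. The contents and merge rule of a bucket are arbitrary. Aging and queries may read the whole array.

The lower bounds follow one item that keeps arriving. Every $\tau$ time units it must change the array, since otherwise the filter will later be unable to tell when it stopped. The other items can hide this change in a bucket. For mergeable buckets these hiding events are positively correlated, so it is enough to bound what a single bucket can contribute.

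A narrow bucket is no better than $2^w-1$ Bloom filter bits. A wide bucket behaves as though it held only $a=O(w/\lambda)$ items, and its contribution is $O(a^2)$. The square is real: we match it with a bucket that keeps the $a$ most recent tags and one common timestamp for all the others.

### 1.4 Key Contribution

All results concern membership queries in time-based windows whose load is measured in distinct items.

1) We prove an inequality relating the memory of any mergeable filter to its errors (Theorem 4). Time zones meet it with asymptotic equality (Corollary 5). For 1-bit buckets, the same inequality holds without merging, provided that updates are local to each bucket and late arrivals are tolerated (Theorem 6).

2) We determine the optimal memory of mergeable filters up to a constant factor, for every width $w\le n$ (Theorem 7). Timestamp buckets are optimal at width $\Theta(\lambda)$. Beyond that width, our new filter saves a further factor $\Theta(w/\lambda)$. It reaches the dictionary bound at $w=\Theta(\lambda\min\{\lambda,L\})$.

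3) We show that some such assumption is needed. If merging and late arrivals are both given up, and two-sided error is allowed, 1-bit buckets achieve $O(n(L+\lambda))$ bits (Theorem 3).

## 2 RELATED WORK

### 2.1 Probabilistic Data Structures for Sliding Windows

Age-partitioned Bloom filters [4] also forget exponentially. They and guarded epoch filters [7] merge by OR when a common clock drives their rotations, so our lower bounds apply to them in that setting. The Timing Bloom filter [5] and Clock-Sketch [6] store times in buckets, and we borrow the countdown from the latter. Late arrivals in sliding windows were studied by Tirthapura, Xu and Busch [8].

Naor and Yogev [3] treat count-based windows, which contain only $n$ arrivals. There, one Bloom filter per block already achieves $O(n(L+\lambda))$ bits. Our stronger lower bounds use repeated arrivals and do not apply to that problem.

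### 2.2 Lower Bound Techniques

The counting bound for filters is due to Carter et al. [9]. Sharp bounds for unrestricted dynamic filters appear in [10]. Brody and Larsen [11] call bucket-local updates *memoryless*, and prove time lower bounds for them.

We use several existing ideas:

- Lemma 3 adapts the argument for "disguised" items in group testing, due to Agarwal, Jaggi and Mazumdar [12] and Aldridge [13]. Aldridge's version already combines a correlation inequality with averaging of logarithms.
- The algebraic view of duplicate-insensitive sketches is standard; see [14].
- The symmetry arguments in Lemma 5 are in the style of the sampling lemma of Gärtner and Welzl [15].
- Keeping extreme entries together with a threshold is the device of Theta sketches [16].
- Overwriting with both bit values appears in the generalized Bloom filter [17].

## 3 PROBLEM DEFINITION

### 3.1 Definitions of Streams and Filters

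We measure time in windows, so the window has length 1.

**Definition 1 (Stream).** An *event* $(x,t)$ is an arrival of an item $x\in U$ at time $t\ge0$. A *stream* is a finite multiset of events, and $+$ denotes multiset sum. At time $T$, the *age* of $x$ is the time since its latest arrival, or $\infty$ if it has not arrived. An item is *in the window* if its age is at most 1. A stream has *load $n$* if every time interval of length 2 contains at most $n$ distinct items.

**Definition 2 (Filter).** A filter is an array of $m$ buckets of $w$ bits each. The clock and a random seed $\rho$ are free, and the filter is deterministic given $\rho$. The array at time $T'>T$ is determined by $\rho,T,T'$, the array at time $T$, and the events in $(T,T']$. The answer to a query $x$ is determined by $\rho$, $x$, the current time and the array.

**Definition 3 (Error).** For $0<\tau\le\infty$, $\mathrm{err}(\tau)$ is the sum of two worst-case probabilities over $\rho$: that of answering no for an item in the window, and that of answering yes for an item of age at least $1+\tau$. Each worst case is over all items, times and streams of load $n$.

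### 3.2 Definition of Merging

Let $A_T(\sigma)$ be the array at time $T$ on stream $\sigma$.

**Definition 4 (Mergeable).** A filter is *mergeable* if, for each seed, time $T$ and bucket $b$, there is an operation $\oplus$ such that for all streams $\sigma,\sigma'$,

$$A_T(\sigma+\sigma')[b]=A_T(\sigma)[b]\oplus A_T(\sigma')[b].$$

The operation may be OR, maximum, saturating or modular addition, or anything else. The time-based Sliding Bloom filter is mergeable with $w=1$, each field being one bucket.

**Table 1: Notation**

| Notation | Meaning |
|---|---|
| $u$ | size of the universe $U$ |
| $q=2^w$ | number of contents of a bucket |
| $M=mw$ | memory in bits |
| $1/D$ | slack, where $D$ is a positive integer |
| $L,\ \lambda$ | $\log(1/\varepsilon)$ and $\log D$ |
| $\mathrm{Poi}(\nu)$ | Poisson variable with mean $\nu$ |

## 4 MERGEABLE FILTERS: BASIC VERSION

The basic version is the Sliding Bloom filter with two changes. Each segment forms a single time zone, and the $d$ fields are replaced by a countdown. All hash functions in this paper are independent and fully random.

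**Data Structure:** Fix $k\ge1$ and $d\ge2$. There are $k$ segments, each with its own hash function and $s=\lceil n/\ln2\rceil+1$ cells. In segment $j\in\{0,\dots,k-1\}$, Days begin at the times $(h+j/k)/(d-1)$ for $h\in\mathbb Z$.

A cell holds a value $v\in\{0,\dots,d\}$, initially 0, spread over $\lceil d/(q-1)\rceil$ buckets. The $r$-th of these holds $\min\{q-1,\max\{0,v-(r-1)(q-1)\}\}$.

**Update Operation:** Set the $k$ cells of the item to $d$.

**Aging Operation:** When a Day begins in a segment, decrease each of its positive cells by 1.

**Query Operation:** Answer yes if all $k$ cells of the item are positive.

**Merge Operation:** Take the maximum in each bucket.

Thus, at time $T$, an event $(x,t)$ has *value* $\max\{0,d-N\}$ in a segment, where $N$ is the number of that segment's Days beginning in $(t,T]$. A cell holds the largest value among the events hashed to it.

**Example 1.** Take $k=10$ and $d=2$, as in the experiments of [1], and $w=1$. The filter uses about 28.9 bits per item. Its errors at slacks $0.1$, $0.2$, $0.5$ and $1$ are at most $2^{-1}$, $2^{-2}$, $2^{-5}$ and $2^{-10}$. By Corollary 5, for large $n$ no mergeable filter with 1-bit buckets matches any one of these errors, together with error $2^{-10}$ on unseen items, in asymptotically less memory.

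## 5 OPTIMIZATIONS

### 5.1 Using wider buckets

Let $D\ge2$ and $w\ge12\lambda$. Put $\lambda'=\lceil\log(D+2)\rceil\le3\lambda$ and

$$a=\min\{\lfloor w/(4\lambda')\rfloor,\ \lambda',\ \lceil L\rceil\}\ge1 .$$

**Data Structure:** There are $\lceil L/a\rceil$ segments of $\lceil6n/a\rceil$ cells. In each segment an item is hashed to a cell and to a $2a$-bit *tag*. Days begin at the multiples of $1/D$, and events have values as in Section 4 with $d=D+1$.

For a cell, let $g(y)$ be the largest value of an event in that cell with tag $y$, or 0 if there is none. Let the *floor* $\mathrm{fl}(g)$ be the $(a+1)$-th largest of the $4^a$ numbers $g(y)$, counted with multiplicity. The cell stores the function

$$\bar g=\max\{g,\mathrm{fl}(g)\}.$$

It does so by recording the floor and the at most $a$ tag–value pairs above it, sorted by tag. This takes $\lambda'+a(2a+\lambda')\le4a\lambda'\le w$ bits. We pack as many whole cells into each bucket as will fit.

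**Merge Operation:** From $\bar g_1$ and $\bar g_2$, compute $\overline{\max\{\bar g_1,\bar g_2\}}$.

**Update Operation:** Merge with the cells of the one-event stream.

**Aging Operation:** When a Day begins, decrease every positive value of $\bar g$ by 1.

**Query Operation:** Answer yes if $\bar g$ is positive at the item's tag in each of its cells.

### 5.2 Giving up merging

Use $r=\lceil18\ln((D+2)/\varepsilon)\rceil$ rows of $8n$ bits. In row $i$, an item $x$ has a random position $h_i(x)$, and a random bit $v_i(x,j)$ for each integer $j$. Events are processed in time order.

An event $(x,t)$ overwrites position $h_i(x)$ with $v_i(x,\lfloor Dt\rfloor)$ in every row. A query $x$ at time $T$ answers yes if, for some $j$ with $\lfloor DT\rfloor-D\le j\le\lfloor DT\rfloor$, at least $2r/3$ rows hold $v_i(x,j)$ at position $h_i(x)$.

## 6 MATHEMATICAL ANALYSIS

### 6.1 Analysis of the constructions

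**Theorem 1.** *The basic version is mergeable, has no false negatives, and uses $m=ks\lceil d/(q-1)\rceil$ buckets. For $1\le i\le k$,*

$$\mathrm{err}\Big(\frac{i}{(d-1)k}\Big)\le2^{-i}.$$

*Proof.* Each bucket is a nondecreasing function of its cell's value, so the bucket-wise maximum computes the merge.

Exactly $d-1$ Days of each segment begin in $(T-1,T]$. Hence an event of age at most 1 has positive value, and an event of age at least 2 has value 0.

Let $x$ have age at least $1+\tau$, where $\tau=i/((d-1)k)$. In the interval $(T-1-\tau,T-1]$, a Day begins in $i$ different segments. In those segments all events of $x$ have value 0. In each of them, the cell of $x$ avoids the at most $n$ other items of positive value with probability at least $(1-1/s)^n\ge e^{-n/(s-1)}\ge1/2$. The segments are independent. □

**Theorem 2.** *If $D\ge2$, $4\le L\le n/4$ and $12\lambda\le w\le n$, the filter of Section 5.1 is mergeable and has no false negatives. It has $\mathrm{err}(1/D)\le\varepsilon$ and uses $O(n(L+\lambda+L\lambda^2/w))$ bits.*

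*Proof.* Let $g=\max\{g_1,g_2\}$ describe a cell for the combined stream. The floor is monotone, so

$$g\le\max\{\bar g_1,\bar g_2\}\le\bar g.$$

Both $g$ and $\bar g$ have floor $\mathrm{fl}(g)$. The middle function therefore has the same floor, and applying the bar to it gives $\bar g$. So merging is correct. Aging is correct because a nondecreasing map commutes with maxima and order statistics. Since $\bar g\ge g$, there are no false negatives.

Let $x$ have age at least $1+1/D$, so that its events have value 0. At most $n$ items have positive value. A segment reports $x$ only in two cases:

- One of these items shares both the cell and the tag of $x$. This has probability at most $a/(6\cdot4^a)\le2^{-a-1}$.
- At least $a+1$ of them share the cell of $x$. This has probability at most $\binom n{a+1}(a/6n)^{a+1}\le(e/6)^{a+1}\le2^{-a-1}$.

So all segments report $x$ with probability at most $2^{-a\lceil L/a\rceil}\le\varepsilon$.

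There are $O(nL/a^2)$ cells of $4a\lambda'$ bits. Packing costs at most a factor 2 and one extra bucket. Hence $M=O(nL\lambda'/a+w)$. Finally, $\lambda'/a\le8\lambda'^2/w+1+\lambda'/L$. □

**Theorem 3.** *For $D\ge2$ and $\varepsilon\le1/2$, the filter of Section 5.2 has $\mathrm{err}(1/D)\le\varepsilon$ and uses $O(n(L+\lambda))$ bits.*

*Proof.* Suppose $x$ is in the window. The index $j$ of its last arrival is among those tested. In each row, independently, a later item shares its position with probability at most $1/8$. By Hoeffding's inequality, $j$ fails the test with probability at most $e^{-r/18}$.

If $x$ has age at least $1+1/D$, none of the tested bits $v_i(x,j)$ has been used in an update. They are independent of the array, so each of the $D+1$ indices passes with probability at most $e^{-r/18}$. The total error is at most $(D+2)e^{-r/18}\le\varepsilon$. □

### 6.2 Analysis of hidden steps

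Put $t_\ell=(\ell-1)/D$ for $1\le\ell\le D+1$. For $0\le\ell\le D+1$, the *run* $R(x,\ell)$ consists of the events $(x,t_1),\dots,(x,t_\ell)$, each repeated $q!$ times. One copy suffices for filters that ignore duplicates. The run $R(x,D+1)$ is called *full*.

A *background* $B$ is a sum of runs. For $0\le\ell\le D$, the *step* $(x,\ell)$ is *hidden* by $B$ if

$$A_1(B+R(x,\ell))=A_1(B+R(x,\ell+1)).$$

**Lemma 1.** *Let the background $B$, a uniform item $x$ and the seed be independent. Suppose that, except with probability $\eta$, $B$ has fewer than $n$ distinct items and does not contain $x$. Then $(x,0)$ is hidden with probability at most $\mathrm{err}(\infty)+\eta$. For $1\le\ell\le D$, the step $(x,\ell)$ is hidden with probability at most $\mathrm{err}(1/D)+\eta$.*

*Proof.* Fix $B$ and $x$ outside the exceptional event. Both streams have load $n$. Query $x$ at time $1+t_{\ell+1}$, with no further arrivals. In the longer stream $x$ has age 1. In the shorter stream it has age $1+1/D$, or $\infty$ if $\ell=0$. If the step is hidden, the two answers coincide, so one of them is wrong. □

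**Lemma 2.** *Fix the seed of a mergeable filter and a bucket $b$. There is a join-semilattice $\Lambda_b$ with a least element and at most $q$ elements, with the following properties. The contents $c_b(x,\ell)=A_1(R(x,\ell))[b]$ lie in $\Lambda_b$. They are nondecreasing in $\ell$, starting from the least element. The content for a sum of runs is the join of their contents.*

*Proof.* The contents reachable at time 1 form a commutative monoid under $\oplus$, since streams do under $+$. In a monoid with at most $q$ elements, the $q!$-th power of every element is idempotent. The idempotents form a semilattice with join $\oplus$, whose least element is the content for the empty stream. Each run is the sum of $q!$ copies of one stream, so its content is idempotent. Each run also extends the previous one. □

Let $G_b$ be the content of bucket $b$ for the background. The step $(x,\ell)$ is hidden exactly when

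$$c_b(x,\ell+1)\le c_b(x,\ell)\vee G_b\quad\text{for every }b.\tag{1}$$

Each of these conditions is preserved when runs are added to the background.

We use two standard facts:

- **Harris's inequality** [18]: increasing events $E_i$ of independent random variables satisfy $\Pr[\bigcap E_i]\ge\prod\Pr[E_i]$.
- **The Poisson identity:** if $N=\mathrm{Poi}(\mu)$, then $\mathbb E[Nf(N)]=\mu\,\mathbb E f(N+1)$.

### 6.3 Analysis of narrow buckets

**Lemma 3.** *Suppose that for each seed there are at most $F$ objects, called flags, and that each run raises a set of flags, subject to two conditions:*

1. *$R(x,0)$ raises no flag, and the set raised by $R(x,\ell)$ grows with $\ell$.*
2. *The step $(x,\ell)$ is hidden whenever every flag raised by $R(x,\ell+1)$ is raised by $R(x,\ell)$ or by a run of the background.*

*Then for every $\nu>0$, with $\eta=\Pr[\mathrm{Poi}(\nu)\ge n]+\nu/u$,*

$$\log\frac1{\mathrm{err}(\infty)+\eta}+D\log\frac1{\mathrm{err}(1/D)+\eta}\le\frac{F\ln2}{\nu}.\tag{2}$$

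*Proof.* Let the background contain $\mathrm{Poi}(\nu/u)$ full runs of each item, independently. Fix the seed. Let $\alpha_f$ be the fraction of items whose full run raises the flag $f$, and discard flags with $\alpha_f=0$. The background raises $f$ with probability $p_f=1-e^{-\nu\alpha_f}$.

Let $N(x,\ell)$ be the set of flags raised by $R(x,\ell+1)$ but not by $R(x,\ell)$. By Harris's inequality, the step $(x,\ell)$ is hidden with probability

$$P(x,\ell)\ge\prod_{f\in N(x,\ell)}p_f.$$

For fixed $x$, the sets $N(x,\ell)$ partition the flags of its full run. Therefore

$$\sum_{\ell=0}^D\mathbb E_x\log\frac1{P(x,\ell)}\le\sum_f\alpha_f\log\frac1{p_f}=\sum_f\frac{\ln p_f\,\ln(1-p_f)}{\nu\ln2}\le\frac{F\ln2}\nu .$$

The last step uses $\ln p\,\ln(1-p)\le(\ln2)^2$. Now average over the seed, and apply Jensen's inequality and Lemma 1 to each $\ell$. □

**Theorem 4.** *Every mergeable filter satisfies (2) with $F=m(q-1)$, for all $D\ge1$ and $\nu>0$.*

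*Proof.* Create a flag $(b,g)$ for every $g\in\Lambda_b$ other than the greatest element. A content $c$ of bucket $b$ raises this flag if $c\not\le g$, and a run raises the flags of its contents.

A join raises exactly the union of the flags of its terms. The flags of $c$ determine all upper bounds of $c$, and hence determine $c$. Both conditions of Lemma 3 follow. □

**Corollary 5.** *Fix $w$, $k\ge1$, $d\ge2$ and $1\le i\le k$ such that $q-1$ divides $d$ and $D=(d-1)k/i$ is an integer. Let $n\to\infty$ and $u/n\to\infty$. The least number of buckets in a mergeable filter with $\mathrm{err}(\infty)\le2^{-k}$ and $\mathrm{err}(1/D)\le2^{-i}$ is*

$$(1+o(1))\frac{dkn}{(q-1)\ln2}.$$

*The basic version attains this for all such $i$ at once.*

*Proof.* Take $\nu=n-n^{2/3}$, so that $\eta\to0$. The left side of (2) is at least $k+Di-o(1)=dk-o(1)$. Theorem 1 gives the upper bound. □

Consider now the unmodified Sliding Bloom filter, with $s$ positions per segment and so $dks$ bits. By [1, Theorem 5], its error is at most $2^{-k}$ at slack $1/(d-1)$. Corollary 5 with $w=1$ and $i=k$ shows that its memory is asymptotically optimal for this guarantee.

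For $2\le i<k$, the same theorem of [1] gives error $2^{-(i-1)}$ at slack $i/((d-1)k)$. When $D=(d-1)k/i$ is an integer, (2) shows that a mergeable 1-bit filter with this error and $\mathrm{err}(\infty)\le2^{-k}$ can save at most a $1/i+o(1)$ fraction of the memory.

We next drop exact merging. In a *memoryless filter with late arrivals*, an event $(x,t)$ may be delivered at any time $T\ge t$, and Definition 2 refers to delivery times. A delivery replaces the content of each bucket $b$ by a function of that content and $(\rho,b,x,t,T)$. The array may depend on the order of delivery. Errors are measured over all schedules that deliver the stream by the query time.

The basic version is such a filter, if a delivery takes the bucket-wise maximum with the event's current value.

**Theorem 6.** *Every memoryless filter with late arrivals satisfies (2) with $F=m\binom q2^2$. For $w=1$, this is the bound of Theorem 4.*

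*Proof.* Let $E\subseteq E'$ be the sets of events in $B+R(x,\ell)$ and $B+R(x,\ell+1)$. Let $V$ be the concatenation of all words over $E$ of length at most $q^q$, and let the word $Y$ list $E'\setminus E$. At time 1, deliver either $V$ or $V(YV)^{q!}$, from left to right. Call the step hidden if the two arrays agree. These schedules do not depend on the seed, so Lemma 1 still holds.

A flag is a triple $(b,p,p')$. Here $p$ is an unordered pair of distinct contents, and $p'$ is either a different such pair or the symbol $\bot$. There are $\binom q2^2$ flags per bucket. An event raises $(b,p,p')$ if its action on bucket $b$ sends $p$ to $p'$, where $\bot$ means that the two contents become equal. A run raises the flags of its events. Condition 1 of Lemma 3 is clear.

For condition 2, suppose that $E$ and $E'$ raise the same flags, and fix $b$. A word can make two contents equal only by following raised flags from their pair to $\bot$, and every such path is realized by a word. So words over $E$ and words over $E'$ can make the same pairs equal.

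Every map induced by a word over $E$ is induced by one of length at most $q^q$. Hence the image $I$ of $V$ is as small as that of any word over $E$. No word over $E$ can make two elements of $I$ equal, and so no word over $E'$ can either. Thus $YV$ permutes $I$, and $(YV)^{q!}$ is the identity on $I$. The two schedules leave the same content in $b$. □

### 6.4 Analysis of wide buckets

Theorem 4 gives little once $q$ is much larger than $D$. For this range we use a background whose items also stop at random times.

Let $D\ge2$ and $Z=U\times\{1,\dots,D\}$. Give each $z\in Z$ the mass $\mu(z)=\nu/(uD)$, so that $\mu(Z)=\nu$. The *mixed background* contains, all independently:

- $\mathrm{Poi}(\nu/u)$ full runs of each item;
- $\mathrm{Poi}(\mu(z))$ *partial runs* $R(z)$ for each $z\in Z$.

Fix the seed and a bucket, and drop the subscript $b$. Let $P(z)>0$ be the probability that condition (1) holds for the step $z$ in this bucket. For $g\in\Lambda$, define

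$$\Gamma_g=\{(x,\ell)\in Z:\ c(x,\ell)\le g,\ \ c(x,\ell+1)\not\le g\}.$$

Each item has at most one step in $\Gamma_g$. A step $z$ violates (1) exactly when $z\in\Gamma_{c(z)\vee G}$.

**Lemma 4.** $\displaystyle\sum_{z\in Z}\mu(z)(1-P(z))\le w/\lambda.$

*Proof.* Let $K_g$ count the partial runs of the background whose index lies in $\Gamma_g$. By the Poisson identity, the sum in the statement equals $\mathbb EK_G$.

For fixed $g$, the count $K_g$ is Poisson with mean $\gamma_g=\mu(\Gamma_g)$. If $G=g$, then no item with a step in $\Gamma_g$ has a full run in the background. This last event has probability $e^{-D\gamma_g}$ and is independent of $K_g$. Hence

$$\mathbb E\,D^{K_G}\le\sum_{g\in\Lambda}e^{-D\gamma_g}\,e^{(D-1)\gamma_g}\le2^w .$$

Jensen's inequality gives $\lambda\,\mathbb EK_G\le w$. □

Lemma 4 bounds how often a bucket notices a step. We also need to bound how reliably it can do so.

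**Lemma 5.** *If $w\ge\lambda$, then* $\displaystyle\sum_{z\in Z}\mu(z)\ln\frac1{P(z)}\le700\,(w/\lambda)^2.$

*Proof.* Let $S_\theta=\{z:P(z)\le e^{-\theta}\}$. The sum equals $\int_0^\infty\mu(S_\theta)\,d\theta$. Since $\min\{1,\ln(1/P)\}\le2(1-P)$, Lemma 4 gives

$$\int_0^1\mu(S_\theta)\,d\theta\le2w/\lambda,\qquad \mu(S_\theta)\le2w/\lambda\quad(\theta\ge1).\tag{3}$$

We use the following implication twice. For an integer $r\ge1$ and $0<y\le2r$,

$$\frac{\Pr[\mathrm{Poi}(y)\ge r]}{2r+2}\le e^{-\theta}\quad\Longrightarrow\quad y\le30\,r\,e^{-\theta/r}.\tag{4}$$

It follows from $\Pr[\mathrm{Poi}(y)\ge r]\ge e^{-2r}(y/r)^r$, $2r+2\le4^r$ and $4e^2<30$.

Fix $\theta\ge1$. Let $S'\subseteq S_\theta$ consist of the steps of those items that have at least $\sqrt D$ steps in $S_\theta$.

*1) Steps in $S'$.* Assume that $S'$ is nonempty, and let $r=\lfloor4w/\lambda\rfloor$. By (3), $\mu(S')\le2r$. Draw $z_0,\dots,z_r$ independently and uniformly from $S'$.

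Suppose that every $z_i$ violates (1) when the other $r$ runs serve as the background. Then all the $z_i$ lie in $\Gamma_g$, where $g=\bigvee_ic(z_i)$. A fixed $\Gamma_g$ contains at most a $1/\sqrt D$ fraction of $S'$. So this happens with probability at most

$$2^wD^{-(r+1)/2}\le2^{-w}\le1/2.$$

By symmetry, $z_0$ satisfies (1) against $z_1,\dots,z_r$ with probability at least $1/(2r+2)$.

The mixed background contains $\mathrm{Poi}(\mu(S'))$ runs indexed by $S'$. Given their number, they are independent and uniform. Since (1) is preserved by adding runs, the average of $P$ over $S'$ is at least $\Pr[\mathrm{Poi}(\mu(S'))\ge r]/(2r+2)$. This average is also at most $e^{-\theta}$. By (4),

$$\mu(S')\le30\,r\,e^{-\theta/r}.\tag{5}$$

*2) The remaining steps.* Let $X$ be the set of items with a step in $S_\theta$. Assume that it is nonempty, and put $y=\nu|X|/u$. Then $\mu(S_\theta\setminus S')\le y/\sqrt D$.

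Let $Q(x)$ be the probability that $c(x,D+1)$ lies below the join of the full runs in the background. That event implies (1) for every step of $x$. Hence $Q(x)\le e^{-\theta}$ on $X$.

In any list of elements of $\Lambda$, at most $w$ entries fail to lie below the join of the others. Indeed, different subsets of such entries have different joins. Applying this to the full runs and using the Poisson identity gives

$$\frac\nu u\sum_x(1-Q(x))\le w.$$

Since $\theta\ge1$, it follows that $y\le2w$.

The same fact shows that, among $w+1$ independent uniform items of $X$, at least one has its full run below the join of the others. By symmetry, the average of $Q$ over $X$ is at least $\Pr[\mathrm{Poi}(y)\ge w]/(w+1)$. Applying (4) with $r=w$ gives

$$\mu(S_\theta\setminus S')\le30\,w\,e^{-\theta/w}/\sqrt D.\tag{6}$$

Integrate (5) and (6) over $\theta\ge1$ and add the integral in (3). Using $\lambda^2\le5\sqrt D$ and $w\ge\lambda$, the total is at most

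$$\frac{2w}\lambda+30\Big(\frac{4w}{\lambda}\Big)^2+\frac{30w^2}{\sqrt D}\le(2+480+150)\Big(\frac w\lambda\Big)^2 .\qquad\square$$

### 6.5 Analysis of the optimal memory

**Theorem 7.** *Let $D\ge2$, $4\le L\le n/4$, $u\ge n/\varepsilon$ and $1\le w\le n$. The least memory of a mergeable filter with $w$-bit buckets and $\mathrm{err}(1/D)\le\varepsilon$ is*

$$M=\begin{cases}\Theta\big(nL\,Dw/2^w\big),& w\le\lambda,\\[2pt] \Theta\big(n(L+\lambda+L\lambda^2/w)\big),& w\ge\lambda.\end{cases}$$

*The implied constants are absolute, and the upper bounds have no false negatives.*

*Proof.* **Upper bounds.** Theorem 1 with $d=D+1$ and $i=k=\lceil L\rceil$ gives $M=O(nLw(1+D/2^w))$. This proves the claim for $w<12\lambda$. Theorem 2 covers $w\ge12\lambda$.

**Lower bounds.** Consider a background of $\mathrm{Poi}(n/2)$ runs. It has at least $n$ runs with probability at most $(e/4)^{n/2}\le\varepsilon$. It contains a uniform item $x$ with probability at most $n/(2u)\le\varepsilon$. So we may use $\eta\le2\varepsilon$ in Lemmas 1 and 3. Note also that $\log(1/(3\varepsilon))\ge L/2$.

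*1) The bound $\Omega(nLDw/2^w)$.* Apply Theorem 4 with $\nu=n/2$. The first term of (2) is nonnegative, so $DL/2\le2m(q-1)\ln2/n$. Multiplying by $w$ gives the bound.

*2) The bound $\Omega(nL\lambda^2/w)$ for $w\ge\lambda$.* Use the mixed background with $\nu=n/4$. For a fixed seed, (1) and Harris's inequality show that the step $z$ is hidden with probability at least $\prod_bP_b(z)$. Take logarithms, and average over a uniform $z\in Z$ and over the seed. Lemma 1, Jensen's inequality and Lemma 5 give

$$\ln\frac1{3\varepsilon}\le\frac{700\,m\,w^2}{\nu\lambda^2}=\frac{2800\,Mw}{n\lambda^2}.$$

*3) The bound $\Omega(n\lambda)$.* Use the same background. Treat the whole array as one bucket, with semilattice $\prod_b\Lambda_b$ of size at most $2^M$. Lemmas 1 and 4 give $\nu(1-3\varepsilon)\le M/\lambda$.

*4) The bound $\Omega(nL)$.* This is the usual counting argument [9]. Again treat the array as one bucket. Let the background consist of the full runs of $n-1$ independent uniform items, so that $\eta\le\varepsilon$.

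Let $\varphi_g$ be the fraction of items $x$ with $c(x,1)\le g$. Lemma 1 for the step $(x,0)$ gives $\mathbb E\varphi_G\le2\varepsilon$. So $\varphi_G\le4\varepsilon$ with probability at least $1/2$. For each seed and each $g$, we have $\Pr[G=g]\le\varphi_g^{\,n-1}$. Hence $1/2\le2^M(4\varepsilon)^{n-1}$, and $M\ge(n-1)(L-2)-1$. □

## 7 CONCLUSION

For membership in time-based windows with repeated items, the memory of the Sliding Bloom filter is forced by its bitwise merge. No other schedule of time zones, aging rule or query rule improves the leading constant of the basic version at the slacks of Corollary 5. A mergeable filter can improve on it only by using wider buckets. The saving is exponential in the width up to about $\log(1/\tau)$ bits. After that it is linear in the width, until the dictionary bound is reached.

Two questions remain open. Our tight bound for wide buckets assumes that merging reproduces the array of the combined stream exactly, and we do not know whether it holds when a merge only has to preserve accuracy. We have also not determined the corresponding trade-offs for the frequency and heavy hitter queries of [1].
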